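\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Men}{\mathcal{M}}
\newcommand{\Women}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\tb}{\operatorname{beg}}
\newcommand{\te}{\operatorname{end}}
\newcommand{\half}{\tfrac12}

\title{Disjoint Popular Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in a marriage instance with strict and complete preference lists, a largest collection of pairwise edge-disjoint \emph{popular} matchings can be found in expected near-linear time, and deterministically in polynomial time. Instead of complete lists, it suffices that the stable matchings are maximum matchings. For arbitrary strict lists we give:
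\begin{enumerate}
\item polynomial-time algorithms and min-max formulas for disjoint \emph{dominant} matchings and for disjoint \emph{popular maximum} matchings, and
\item an expected near-linear time algorithm that finds at least as many disjoint matchings of unpopularity factor at most $2$ as there are disjoint popular matchings.
\end{enumerate}
For arbitrary strict lists it is NP-complete to decide whether two disjoint popular matchings exist. The maximum number is NP-hard to approximate within $n^{1-\varepsilon}$ on $n$ vertices, even when the stable matchings leave only one man and one woman unmatched. Unless $\mathrm{P}=\mathrm{NP}$, the unpopularity factor $2$ cannot be lowered, even if a constant fraction of the optimal number of matchings is accepted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Graphs in this paper are simple and have no isolated vertices. A \emph{marriage instance} is a bipartite graph $G=(\Men\uplus\Women,E)$ of men and women in which every vertex ranks its neighbors, or equivalently its edges, in a strict order. We write $n$ for the number of vertices and $m\ge1$ for the number of edges. The lists are \emph{complete} if $G$ is a complete bipartite graph; its sides may have different sizes. Being unmatched is worse than having any partner. An edge \emph{blocks} a matching $M$ if both its ends prefer it to what they get in $M$, and $M$ is \emph{stable} if no edge blocks it. Let $\phi(N,M)$ be the number of vertices that are strictly better off in a matching $N$ than in $M$.

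\begin{definition}[Popular matching]
A matching $M$ is \emph{popular} if $\phi(N,M)\le\phi(M,N)$ for every matching $N$. The \emph{unpopularity factor} $u(M)$ of a matching $M$ is the least $\lambda\ge1$ such that $\phi(N,M)\le\lambda\,\phi(M,N)$ for every $N$, or $\infty$ if there is no such $\lambda$.
\end{definition}

\begin{definition}[Dominant and popular maximum matchings]
A popular matching $M$ is \emph{dominant} if $\phi(N,M)<\phi(M,N)$ whenever $|N|>|M|$. A maximum matching $M$ is a \emph{popular maximum matching} if $\phi(N,M)\le\phi(M,N)$ for every maximum matching $N$.
\end{definition}

Stable matchings always exist~\cite{GS62} and are popular~\cite{Gar75}. Ganesh, Vishwa Prakash, Nimbhorkar and Philip~\cite{GHNP} considered assignments that are repeated over several rounds, with no pair meeting twice. They found a largest collection of pairwise disjoint stable matchings in linear time, and proposed studying the problem for other notions of optimality.

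Their application gives a strong reason to do so. Suppose that there are $d$ men and $d$ women, that all men rank the women in the same way, and that all women rank the men in the same way. There is only one stable matching, so stability permits a single round. Yet the edges can be partitioned into $d$ popular matchings (Appendix~\ref{app:examples}). Everybody can work with everybody, and no round can be overturned by a majority vote. We therefore study the following problem.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Disjoint Popular Matchings}\\
\textbf{Input:} A marriage instance $G$ and a positive integer $k$.\\
\textbf{Task:} Find $k$ popular matchings of $G$ no two of which share an edge, or report that there is no such collection.
\end{minipage}}
\medskip

The algorithm of~\cite{GHNP} climbs the lattice of stable matchings. The lattice operations fail for popular matchings: giving each man the better of his two partners need not even produce a matching. The known reductions from popularity to stability do not solve the problem either. They make several copies of each edge, and disjoint stable matchings may use different copies of the same edge.

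Our main result is that for complete lists the problem is nevertheless almost as easy as for stable matchings. Here $\tilde O$ hides factors polylogarithmic in $m$.

\begin{theorem}\label{thm:main}
Let $G$ be a marriage instance with complete lists or, more generally, one whose stable matchings are maximum matchings. A largest collection of pairwise disjoint popular matchings of $G$ can be found in expected time $\tilde O(m)$.

In an arbitrary marriage instance, a largest collection of pairwise disjoint dominant matchings can be found in expected time $\tilde O(m)$, and a largest collection of pairwise disjoint popular maximum matchings in expected time $\tilde O(mn)$.
\end{theorem}

Our algorithms use randomness only in a shortest-path subroutine, and their output is always correct. They have deterministic versions that run in time $O(m^2\log m)$. In each case above, the optimum is given by a counting bound.

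\begin{theorem}\label{thm:minmax}
Let $\F$ be any of the three families in Theorem~\ref{thm:main}, under the hypothesis stated there for popular matchings. For $C\subseteq E$ put $r(C)=\min_{M\in\F}|M\cap C|$. The maximum number of pairwise disjoint members of $\F$ is
\[
\min\bigl\{\lfloor |C|/r(C)\rfloor : C\subseteq E,\ r(C)>0\bigr\}.
\]
\end{theorem}

For these families we can also find, in polynomial time, $k$ disjoint members of least total cost, or $k$ members with the largest sum of pairwise Hamming distances (Section~\ref{sec:minmax}). For popular matchings in an arbitrary instance, we reach the optimal number of rounds by relaxing popularity.

\begin{theorem}\label{thm:quasi}
Given any marriage instance, one can find in expected time $\tilde O(m)$ a collection of pairwise disjoint matchings, each of unpopularity factor at most $2$, that is at least as large as every collection of pairwise disjoint popular matchings.
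\end{theorem}

Finally, we show that the problem becomes intractable as soon as the stable matchings may be one edge short of maximum, and that the constant $2$ is best possible.

\begin{theorem}\label{thm:hard}
For marriage instances with incomplete lists, the following hold.
\begin{enumerate}
\item[(a)] For every fixed $k\ge2$, it is NP-complete to decide whether there are $k$ pairwise disjoint popular matchings.
\item[(b)] For every constant $\rho>1$ it is NP-hard, given $G$ and $k$, to distinguish the case that $G$ has $k$ pairwise disjoint popular matchings from the case that it has at most $k/\rho$ pairwise disjoint matchings of unpopularity factor less than $2$.
\item[(c)] For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish instances with at least $n^{1-\varepsilon}$ pairwise disjoint popular matchings from those with at most $n^{\varepsilon}$. This holds even if the stable matchings leave exactly one man and one woman unmatched.
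\end{enumerate}
\end{theorem}

\subsection{Related Work}

\paragraph*{Disjoint stable matchings:}
Fleiner, Frank and Kir\'aly~\cite{FFK24} represent stable matchings as cuts in a digraph. They obtain min-max formulas for packing and covering, and find $k$ disjoint stable matchings of least cost. Their packing formula needs only sets $C$ that meet every stable matching, with no division by $r(C)$. For popular matchings the division is necessary (Appendix~\ref{app:examples}). De Berg, L\'opez Mart\'inez and Spieksma~\cite{BLS25} find diverse stable matchings, and Barbato and Lancini~\cite{BL26} prove that the stable marriage polytope is box-totally dual integral. Stable matchings are the case $L=0$ of the families treated in Sections~\ref{sec:alg} and~\ref{sec:minmax}. In non-bipartite graphs, it is NP-complete to decide whether there are three~\cite{GHNP} or even two~\cite{AB26} disjoint stable matchings.

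\paragraph*{Popular matchings:}
We know of no earlier work on packing popular matchings. A single dominant matching~\cite{CK18} or popular maximum matching~\cite{Kav24} of least cost can be found in polynomial time, whereas finding a popular matching of least cost is NP-hard~\cite{FKPZ19}. Faenza and Kavitha~\cite{FK22} find a matching of unpopularity factor at most $2$ that costs no more than any popular matching. Theorem~\ref{thm:quasi} is modeled on their result.

\paragraph*{Origin of the method:}
Teo and Sethuraman~\cite{TS98} decompose a fractional stable matching by laying out the edges of each vertex as intervals. Huang and Kavitha~\cite{HK21} adapted this to popular fractional matchings, shifting the intervals according to a dual solution and aligning them by self-duality. They proved that the popular fractional matching polytope is integral when there is a perfect stable matching. Our timetables come from their construction. We add two observations. First, once the usable edges are known, timetables are described by difference constraints alone, and the load of each edge is itself a difference of two variables. Second, reading a timetable at equally spaced times rounds all loads at once. Rounded min-max formulas of a similar kind were proved for cyclically ordered digraphs by Seb\H{o}~\cite{Seb07}.

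\section{Preliminaries}\label{sec:prelim}

In an edge $e=(a,b)$, the man is $a$ and the woman is $b$. We write $V(M)$ for the set of vertices covered by $M$, and $[P]$ for $1$ or $0$ according as the statement $P$ is true or false. The \emph{weight} of $e$ with respect to $M$ is
\[
w_M(e)=[a\text{ prefers }e\text{ to }M]-[b\text{ prefers }M\text{ to }e].
\]
It is $1$ if $e$ blocks $M$, it is $-1$ if both ends prefer $M$ to $e$, and it is $0$ otherwise.

\begin{definition}[Labeling]
A \emph{labeling} of $M$ is a real function $\ell$ on the vertices such that the \emph{slack} $s(e)=\ell(b)-\ell(a)-w_M(e)$ is nonnegative on every edge $e=(a,b)$ and zero on $M$. Equivalently, partners have equal labels, and every edge satisfies
\begin{equation}\label{eq:label}
\ell(a)+[a\text{ prefers }e\text{ to }M]\ \le\ \ell(b)+[b\text{ prefers }M\text{ to }e].
\end{equation}
A \emph{witness} is a labeling with values in $\{0,\pm\half\}$ that is $0$ on unmatched vertices. For an integer $0\le L<n$, an \emph{$L$-labeling} is a labeling with values in $\{0,\dots,L\}$ that is $L$ on unmatched men and $0$ on unmatched women.
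\end{definition}

Let $\F_L$ be the family of matchings that have an $L$-labeling, and let $\Pop$ be the family of popular matchings. Clearly $\F_0$ is the family of stable matchings.

\paragraph*{The auxiliary instance.}
The literature describes $\F_L$ through an instance $G_L$. Each man $a$ is replaced by men $a_0,\dots,a_L$ and dummy women $d_1,\dots,d_L$. The list of $d_i$ is $a_{i-1},a_i$. The list of $a_i$ is $d_i$, then the list of $a$, then $d_{i+1}$, omitting $d_0$ and $d_{L+1}$. An original woman prefers larger subscripts, and breaks ties by her list in $G$.

A stable matching of $G_L$ covers $d_1,\dots,d_L$ and $a_0,\dots,a_{L-1}$, since each is somebody's first choice. So exactly one copy $a_{\ell(a)}$ is not matched to a dummy. These copies define a matching $M$ of $G$. Give each woman the label of her partner, or $0$ if she has none. For $e=(a,b)\notin M$, the edge $(a_i,b)$ blocks exactly when
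\[
\ell(b)+[b\text{ prefers }M\text{ to }e]\le i<\ell(a)+[a\text{ prefers }e\text{ to }M],
\]
and no other edge can block a matching of this form. Hence the stable matchings of $G_L$ correspond to the matchings of $G$ together with an $L$-labeling. We can thus state the known characterizations as follows.

\begin{theorem}\label{thm:known}
In every marriage instance:
\begin{enumerate}
\item a matching is popular if and only if it has a witness \emph{\cite{KMN11,Kav16}; see also \cite[Theorem~5]{FK22}};
\item $\F_1$ is the family of dominant matchings, and every edge of a popular matching lies in a member of $\F_0\cup\F_1$ \emph{\cite{CK18}};
\item $\F_{|\Men|-1}$ is the family of popular maximum matchings \emph{\cite[Theorems~5 and~9]{Kav24}}.
\end{enumerate}
\end{theorem}

Put $\sigma(v)=-1$ for men and $\sigma(v)=1$ for women. (The witness vector of the cited papers is $2\sigma\ell$.) If $\ell$ is a labeling of $M$ with slack $s$, then every matching $N$ satisfies
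\begin{equation}\label{eq:vote}
\phi(N,M)-\phi(M,N)=\sum_{v\in V(N)\setminus V(M)}2\sigma(v)\ell(v)\;-\sum_{v\in V(M)\setminus V(N)}\bigl(1+2\sigma(v)\ell(v)\bigr)\;-\;2s(N),
\end{equation}
where $s(N)=\sum_{e\in N}s(e)$. Indeed, the left side is $2\sum_{e\in N}w_M(e)-|V(M)\setminus V(N)|$. Moreover, $\sum_{e\in N}w_M(e)=\sum_{v\in V(N)}\sigma(v)\ell(v)-s(N)$ and $\sum_{v\in V(M)}\sigma(v)\ell(v)=0$. The next lemma collects standard consequences.

\begin{lemma}\label{lem:tight}
\begin{enumerate}
\item If $M,N\in\F_L$, then $V(M)=V(N)$, and every $L$-labeling of $M$ has slack zero on $N$.
\item If $M,N\in\Pop$, then every witness $\ell$ of $M$ has slack zero on $N$, and $\sigma(v)\ell(v)=-\half$ for all $v\in V(M)\setminus V(N)$. In particular, a popular matching covers all vertices covered by a stable matching.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, apply~\eqref{eq:vote} to the labeling $\ell-L/2$. The function $\sigma\cdot(\ell-L/2)$ is at least $-L/2$, with equality on unmatched vertices. Therefore
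\[
\phi(N,M)-\phi(M,N)\le -L\,|V(N)\setminus V(M)|+(L-1)\,|V(M)\setminus V(N)|-2s(N).
\]
Adding the same inequality with $M$ and $N$ exchanged gives $0\le-|V(M)\triangle V(N)|-2s(N)$.

In the second part, the left side of~\eqref{eq:vote} is zero and every term on the right is nonpositive. So every term vanishes. For the last assertion, take $M$ stable and $\ell=0$.
\end{proof}

\begin{corollary}\label{cor:dominant}
If the stable matchings of $G$ are maximum matchings, then $\Pop=\F_1$. This applies when the lists are complete.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:tight} every popular matching is then maximum, and so it is vacuously dominant. Stable matchings are maximal, and a maximal matching of a complete bipartite graph is maximum.
\end{proof}

\section{Finding Disjoint Popular Matchings}\label{sec:alg}

Throughout this section $\F$ is either $\F_L$ or $\Pop$. Let $E^*$ be the union of the members of $\F$. Let $U$ be the set of vertices left unmatched by at least one member. We give each vertex $v$ a \emph{window} $J_v$:
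\[
\begin{array}{c|ccc}
 & v\notin U & v\in U\cap\Men & v\in U\cap\Women\\ \hline
\F=\F_L & [0,L] & \{L\} & \{0\}\\[2pt]
\F=\Pop & [-\half,\half] & [0,\half] & [-\half,0]
\end{array}
\]
By Lemma~\ref{lem:tight}, every $M\in\F$ has a labeling with slack zero on all of $E^*$ and with $\ell(v)\in J_v$ for all $v$. For $\F=\Pop$, note that $U$ is the set left unmatched by any stable matching $N$, and apply the second part of the lemma to this $N$.

The \emph{slots} of a vertex are its edges and one extra slot $\bot$, which stands for being unmatched. We order the slots of a man from best to worst, so that $\bot$ is last. We order the slots of a woman from worst to best, so that $\bot$ is first. Each vertex will run through its slots periodically, starting at a time of its own.

\begin{definition}[Timetable]
Let $k$ be a positive integer. A \emph{$k$-timetable} gives each vertex $v$ a real \emph{offset} $o_v$ and cuts $[o_v,o_v+k)$ into consecutive, possibly empty, intervals $[\tb_v(e),\te_v(e))$, one for each slot $e$ of $v$, in order. It must satisfy:
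\begin{enumerate}
\item[(T1)] $\tb_a(e)=\tb_b(e)$ and $\te_a(e)=\te_b(e)$ for $e=(a,b)\in E^*$;
\item[(T2)] $\tb_b(e)=\te_b(e)\le\tb_a(e)=\te_a(e)$ for $e=(a,b)\in E\setminus E^*$;
\item[(T3)] $\tb_v(\bot)=\te_v(\bot)$ for $v\notin U$;
\item[(T4)] $-o_v/k\in J_v$ for every $v$.
\end{enumerate}
The \emph{interval} of an edge $e=(a,b)$ is $I(e)=[\tb_a(e),\te_a(e))$. Its length is the \emph{load} $x(e)$.
\end{definition}

Take the endpoints of the intervals as variables, together with one variable for the origin of time. Then $k$-timetables are described by $O(m)$ \emph{difference constraints}
\begin{equation}\label{eq:diff}
t-t'\le\gamma k,
\end{equation}
where $t,t'$ are variables and $\gamma$ does not depend on $k$. Each $\gamma$ is an integer if $\F=\F_L$, and a multiple of $\half$ if $\F=\Pop$. An upper or lower bound on a load is one more difference constraint. This leads to Algorithm~\ref{alg:main}.

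\begin{algorithm}[hbt]
\caption{Disjoint matchings from a timetable}\label{alg:main}
\textbf{Input:} A marriage instance $G$ and a choice of the family $\F$.\\
\textbf{Output:} Pairwise disjoint matchings $M_0,\dots,M_{k-1}$.
\begin{algorithmic}[1]
\State Compute $E^*$ and $U$.
\State By binary search, find the largest $k\le m$ for which some $k$-timetable has all loads at most $1$.
\State Compute such a timetable, and set $M_0,\dots,M_{k-1}\gets\varnothing$.
\For{every edge $e$ such that $I(e)$ contains an integer $j$}
\State Add $e$ to $M_{j\bmod k}$.
\EndFor
\State \Return $M_0,\dots,M_{k-1}$
\end{algorithmic}
\end{algorithm}

We first show that every collection of matchings from $\F$ yields a timetable.

\begin{lemma}\label{lem:sum}
For any $N_1,\dots,N_k\in\F$ there is a $k$-timetable with $x(e)=|\{i:e\in N_i\}|$ for every edge $e$.
\end{lemma}
\begin{proof}
By~\eqref{eq:diff}, the coordinatewise sum of $k$ timetables of period $1$ is a $k$-timetable, and the loads add up. So it suffices to treat one matching $M\in\F$. Take a labeling $\ell$ of $M$ that respects the windows and has slack zero on $E^*$. Put $o_v=-\ell(v)$. Give length $1$ to the slot that $v$ has in $M$, and length $0$ to its other slots. Conditions (T3) and (T4) hold. An edge $e=(a,b)$ has the same length at both ends, and this length is zero outside $E^*$. Moreover,
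\[
\te_a(e)=1-\ell(a)-[a\text{ prefers }e\text{ to }M],\qquad
\te_b(e)=1-\ell(b)-[b\text{ prefers }M\text{ to }e].
\]
Thus $\te_a(e)-\te_b(e)=s(e)$, which gives (T1) and (T2).
\end{proof}

Conversely, fix a $k$-timetable and a time $\theta\in[0,k)$. Define
\[
M_\theta=\{e\in E: I(e)\cap(\theta+k\mathbb{Z})\neq\varnothing\},\qquad
\ell_\theta(v)=\Bigl\lfloor\frac{\theta-o_v}{k}\Bigr\rfloor .
\]
For integer $\theta$, these are the sets built by the algorithm.

\begin{lemma}\label{lem:read}
The set $M_\theta$ is a matching that covers every vertex outside $U$, and $\ell_\theta$ is a labeling of it. Each edge $e$ lies in $\lfloor x(e)\rfloor$ or $\lceil x(e)\rceil$ of the matchings $M_0,\dots,M_{k-1}$.
\end{lemma}
\begin{proof}
The point $\theta_v=\theta-k\ell_\theta(v)$ is the only point of $\theta+k\mathbb{Z}$ in $[o_v,o_v+k)$. Call the slot whose interval contains it the \emph{current slot} of $v$. By (T1) and (T2), an edge at $v$ lies in $M_\theta$ if and only if it is the current slot of $v$. So $M_\theta$ is a matching, and by (T3) it covers every vertex outside $U$. If $(a,b)\in M_\theta$, then $\theta_a=\theta_b$ and hence $\ell_\theta(a)=\ell_\theta(b)$.

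Now let $e=(a,b)$ be any edge and let $v$ be one of its ends. The current slot of $v$ comes after $e$ if and only if $\theta_v\ge\te_v(e)$. As $-k\le\theta_v-\te_v(e)<k$, we have
\[
\ell_\theta(v)+[\text{the current slot of $v$ comes after $e$}]=\Bigl\lfloor\frac{\theta-\te_v(e)}{k}\Bigr\rfloor+1 .
\]
By our ordering of the slots, this is the left side of~\eqref{eq:label} when $v=a$, and the right side when $v=b$. Conditions (T1) and (T2) give $\te_b(e)\le\te_a(e)$, so~\eqref{eq:label} holds.

Finally, $I(e)$ is half-open and has length $x(e)\le k$. It contains $\lfloor x(e)\rfloor$ or $\lceil x(e)\rceil$ integers, and these are distinct modulo $k$.
\end{proof}

\begin{lemma}\label{lem:quality}
If $\F=\F_L$, then $M_\theta\in\F_L$. If $\F=\Pop$, then $u(M_\theta)\le2$.
\end{lemma}
\begin{proof}
By (T4), $\ell_\theta(v)=\lfloor\theta/k+\eta_v\rfloor$ for some $\eta_v\in J_v$, and $0\le\theta/k<1$. For $\F=\F_L$ it follows that $\ell_\theta$ takes values in $\{0,\dots,L\}$, equals $L$ on $U\cap\Men$, and equals $0$ on $U\cap\Women$. So it is an $L$-labeling.

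Let $\F=\Pop$. If $\theta<k/2$, all labels lie in $\{-1,0\}$ and the men of $U$ have label $0$. If $\theta\ge k/2$, all labels lie in $\{0,1\}$ and the women of $U$ have label $0$. In both cases $\sigma\ell_\theta\ge-1$ everywhere, and $\sigma\ell_\theta\le0$ on unmatched vertices. By~\eqref{eq:vote}, every matching $N$ satisfies
\[
\phi(N,M_\theta)-\phi(M_\theta,N)\le|V(M_\theta)\setminus V(N)|\le\phi(M_\theta,N).\qedhere
\]
\end{proof}

The three lemmas together give the following characterization.

\begin{theorem}\label{thm:timetable}
Let $f,g:E\to\mathbb{Z}$ and $k\ge1$. There are $k$ members of $\F_L$, not necessarily distinct, that use each edge $e$ at least $f(e)$ and at most $g(e)$ times if and only if some $k$-timetable for $\F_L$ has $f\le x\le g$.
\end{theorem}

Over the rounds $M_0,\dots,M_{k-1}$, read cyclically from a suitable round, each man moves down his list and each woman moves up hers. When $L=0$, all offsets are zero and we get a chain in the lattice, as in~\cite{GHNP}. In general the starting round depends on the vertex.

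\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:quasi}]
A $1$-timetable exists by Lemma~\ref{lem:sum}. Scaling a $k$-timetable by $k'/k<1$ gives a $k'$-timetable whose loads are no larger, so the binary search is valid. Members of $\F$ are nonempty, so at most $m$ of them are pairwise disjoint. By Lemma~\ref{lem:sum}, the value $k$ found by the algorithm is at least the maximum number of disjoint members of $\F$. By Lemma~\ref{lem:read}, the output is pairwise disjoint. Lemma~\ref{lem:quality} now gives Theorem~\ref{thm:quasi} when $\F=\Pop$. Together with Theorem~\ref{thm:known} and Corollary~\ref{cor:dominant}, it gives Theorem~\ref{thm:main} when $L=1$ and $L=|\Men|-1$.

\smallskip\noindent\textbf{Time complexity:}
All edges that lie in some stable matching can be found in linear time~\cite{Gus87}. Applying this to $G_L$ gives $E^*$ and $U$ for $\F_L$ in time $O((L+1)m)$. For $\Pop$ we use $G_0$ and $G_1$, by Theorem~\ref{thm:known}. The binary search solves $O(\log m)$ systems of $O(m)$ difference constraints. After doubling, their right sides are integers of magnitude $O(mn)$. Each system is a single-source shortest-path problem with negative weights. It can be solved, or a negative cycle found, in expected time $\tilde O(m)$~\cite{BNW22}, or in time $O(m^2)$ by the Bellman--Ford algorithm. The last loop takes time $O(m)$.
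\end{proof}

\section{A Min-Max Formula and Diverse Collections}\label{sec:minmax}

In this section $\F=\F_L$, which covers all the families of Theorem~\ref{thm:main}. We first turn a negative cycle into a counting obstruction.

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Let $\nu$ be the maximum number of disjoint members of $\F$. Clearly $\nu\,r(C)\le|C|$ for every $C$. Put $k=\nu+1$. By Theorem~\ref{thm:timetable}, the constraints~\eqref{eq:diff} together with $x\le1$ are infeasible. So there is a simple negative cycle, that is, a set of these constraints whose left sides cancel and whose right sides have a negative sum. Let $C$ be the set of edges whose constraint $x(e)\le1$ is on the cycle. Let $\Gamma k$ be the sum of the right sides of the other constraints on the cycle. Then $|C|+\Gamma k<0$.

The left sides of those other constraints add up to $-\sum_{e\in C}x(e)$. Applying them to the $1$-timetable of any $M\in\F$ gives $-|M\cap C|\le\Gamma$. Hence $r(C)\ge-\Gamma>|C|/k$. So $r(C)>0$ and $\lfloor|C|/r(C)\rfloor\le\nu$.
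\end{proof}

The same system lets us optimize over collections.

\begin{theorem}\label{thm:convex}
For each edge $e$, let $h_e:\{0,\dots,k\}\to\mathbb{Q}$ be a convex function given by its values, and let $f(e),g(e)$ be integers. Among the $k$-tuples of members of $\F_L$ whose loads satisfy $f\le x\le g$, one that minimizes $\sum_e h_e(x(e))$ can be found in polynomial time, if any exists.
\end{theorem}
\begin{proof}
Write $h_e(\xi)=h_e(0)+\alpha_e\xi+\sum_{j=1}^{k-1}\beta_{e,j}\max(0,\xi-j)$ with $\beta_{e,j}\ge0$. Minimize $\sum_e\alpha_ex(e)+\sum_{e,j}\beta_{e,j}z_{e,j}$ over $k$-timetables with $f\le x\le g$, where $z_{e,j}\ge0$ and $z_{e,j}\ge x(e)-j$. A matrix of difference constraints is totally unimodular, and each $z_{e,j}$ adds a unit column and then a unit row. The right sides are integers, so we can find an integral optimum. By Lemma~\ref{lem:sum} it is at least as good as every admissible tuple. By Lemmas~\ref{lem:read} and~\ref{lem:quality}, the matchings $M_0,\dots,M_{k-1}$ lie in $\F_L$ and have exactly its loads.
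\end{proof}

Linear functions $h_e$ with $g=1$ give $k$ disjoint matchings of least cost. The choice $h_e(\xi)=-\xi(k-\xi)$ maximizes the sum of the pairwise Hamming distances, and $h_e(\xi)=-\min(\xi,1)$ maximizes the size of the union. Taking $f=1$ on $E^*$ and trying each $k\le m$ covers $E^*$ with the fewest members of $\F_L$.

\section{NP-hardness with Incomplete Lists}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. We design a small instance $H$ whose edges may be used a prescribed number of times. We then expand it into an instance $G$ whose edges may be used once.

\subsection{Expanding an Instance}

Let $H$ be a marriage instance in which each vertex is declared \emph{thin} or \emph{thick}, each edge is declared \emph{wide} or \emph{narrow}, and each edge $e$ has a multiplicity $\mu(e)\ge1$. An edge with two thin ends must be wide and have multiplicity $1$. A \emph{color} is a pair $(e,j)$ with $1\le j\le\mu(e)$, and it is a color \emph{at} each end of $e$. A vertex ranks its colors by its preference for $e$. Men break ties in favor of smaller $j$, and women in favor of larger $j$.

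\smallskip\noindent\emph{The construction:} The \emph{expansion} $G$ of $H$ is built as follows.
\begin{enumerate}
\item A thin vertex $v$ has one \emph{copy}, namely itself. We put $v_\kappa=v$ for every color $\kappa$ at $v$.
\item A thick vertex $v$ with $d$ colors has a copy $v_\kappa$ for each color $\kappa$ at $v$, and $d-1$ \emph{helpers} on the opposite side. Identify its colors with $\mathbb{Z}_d$ and its helpers with $\mathbb{Z}_d\setminus\{0\}$. For each color $\kappa$, join helper $i$ to $v_{\kappa+i}$ by an edge of color $\kappa$. These edges match the helpers to the copies other than $v_\kappa$.
\item For each color $\kappa=(e,j)$ with $e=(a,b)$, join $a_\kappa$ to $b_\kappa$ by an edge of color $\kappa$. If $e$ is wide, join all remaining pairs of a copy of $a$ and a copy of $b$ by uncolored edges. The edges between copies of $a$ and copies of $b$ are said to lie \emph{over} $e$.
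\end{enumerate}
The graph $G$ is simple. Every copy and every helper of $v$ has exactly one edge of each color at $v$. A copy of $v$ ranks these edges as $v$ ranks the colors, and puts its uncolored edges over $e$ directly after the last color $(e,\cdot)$. A helper of $v$ ranks the colors in the reverse order. Exactly $\mu(e)$ edges lie over $e$ if $e$ is narrow or has two thin ends.

\begin{proposition}[Lifting]\label{prop:lift}
Let $M$ be a matching of $H$ that covers all thick vertices and has a witness $\ell$. Choose one color $(e,j)$ for each $e\in M$, and let $N$ consist of all edges of the chosen colors. Then $N$ is a matching of $G$ that leaves the same vertices unmatched as $M$. Giving all copies and helpers of each $v$ the label $\ell(v)$ yields a witness of $N$. An edge over $e\notin M$ has the same slack as $e$.
\end{proposition}
\begin{proof}
One color is chosen at each vertex covered by $M$ and none at the others, which proves the first claim. A copy and a helper of $v$ are matched in the same color and rank the colors oppositely, so the edge between them has weight $0$. For the same reason a colored edge over $e\in M$ has weight $0$. An uncolored edge over $e\in M$ has weight $-1$. In these three cases the ends have equal labels. An edge over $e\notin M$ has weight $w_M(e)$.
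\end{proof}

In particular, $k$ such matchings of $H$ that use each edge $e$ at most $\mu(e)$ times lift to $k$ disjoint popular matchings of $G$: we choose different colors for the different uses of an edge.

\begin{proposition}[Projection]\label{prop:project}
Let $N$ be a matching of $G$ with $u(N)<2$. Let $M$ be the set of edges of $H$ over which $N$ has an edge. Then $M$ is a matching, and the following hold.
\begin{enumerate}
\item No wide edge that blocks $M$ has an unmatched end.
\item If $N$ covers all copies of $v$, then $M$ covers $v$.
\item If $N$ is popular, then $M$ has a witness in the instance obtained from $H$ by deleting the narrow edges outside $M$.
\end{enumerate}
\end{proposition}
\begin{proof}
No edge that blocks $N$ has an unmatched end, since inserting such an edge wins two votes and loses at most one. Every helper is the first choice of some copy, so $N$ covers all helpers. Thus each vertex $v$ of $H$ has exactly one copy $\bar v$ that is not matched to a helper. Every edge of $N$ over an edge of $H$ joins two such copies. So $M$ is a matching, and it covers $v$ if and only if $N$ covers $\bar v$.

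If $e=(a,b)\notin M$ is wide, then $(\bar a,\bar b)$ is an edge of $G$. Its ends compare it with $N$ exactly as $a$ and $b$ compare $e$ with $M$. This proves the first statement. For the third, give $v$ the label that $\bar v$ has in a witness of $N$.
\end{proof}

\subsection{Encoding Hitting Sets}

A \emph{switch} is a path $y,b_1,a_1,b_2,a_2,b_3,a_3,x$, in which $y$ and the $a_i$ are men. Call its edges $e_1,\dots,e_7$ in this order, and call $e_4=(a_2,b_2)$ its \emph{middle edge}. Each inner vertex prefers the one of its two edges whose index is closer to $4$. The switch is \emph{off} if it is matched by $\{e_2,e_4,e_6\}$, and \emph{on} if it is matched by $\{e_1,e_3,e_5,e_7\}$. When it is off, $e_3$ and $e_5$ have weight $0$. The edge $e_1$ then has weight $0$ if $y$ prefers it to the matching and $-1$ otherwise, and likewise for $e_7$ and $x$. When it is on, $e_2$ and $e_6$ have weight $0$, and $e_4$ has weight $1$.

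We use two kinds of \emph{gadgets}. A \emph{leaf} is a single switch. A \emph{gate} consists of two switches with the same ends $y$ and $x$, where $y$ prefers the first switch and $x$ prefers the second. In a gate, let $q$ be the woman $b_2$ of the first switch, and let $p$ be the man $a_2$ of the second. We consider the following labeled states; a leaf has only states $0$ and $1$.
\begin{itemize}
\item State $0$: every switch is off, and all labels are $0$.
\item State $1$: the first switch is on. The second is off, and its inner vertices have label $-\half$.
\item State $2$: the second switch is on. The first is off, and its inner vertices have label $\half$.
\end{itemize}
In a switch that is on, $y,b_1,a_1,b_2$ have label $\half$ and the other four vertices have label $-\half$. The weights listed above show that, in each state, every edge of the gadget has slack zero.

A gate is \emph{fed by} a man $y'$ and a woman $x'$ outside it through two further edges $(y',q)$ and $(p,x')$, called \emph{links}. Each of $p$ and $q$ ranks its link between its two switch edges. The ends $y,x$ of a gadget rank their links after their switch edges, in any order. A gate has \emph{inputs} $g',g''$ if it is fed by the end $y$ of gadget $g'$ and the end $x$ of gadget $g''$. On a link, each end contributes the following value to its side of~\eqref{eq:label}:
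\begin{equation}\label{eq:table}
\begin{array}{c|cc|cc}
\text{state} & y & q & p & x\\ \hline
0 & 1 & 1 & 0 & 0\\
1 & 1/2 & 1/2 & -1/2 & 1/2\\
2 & 1/2 & 3/2 & 1/2 & 1/2
\end{array}
\end{equation}
The value at the man must not exceed the value at the woman. So a choice of states gives a witness provided that, for $j=1,2$, no gate in state $j$ has its $j$th input in state $0$.

\smallskip\noindent\emph{The construction:}
Let $\mathcal{S}$ be a family of nonempty subsets of a set $X$, and let $k\ge2$ and $c\ge1$ be integers. A \emph{hitting set} is a subset of $X$ that meets every member of $\mathcal{S}$. The instance $H$ has a leaf for each element of $X$. For each $S=\{i_1,\dots,i_t\}\in\mathcal{S}$, let $g_1$ be the leaf of $i_1$. For $j=2,\dots,t$, add a gate $g_j$ whose inputs are $g_{j-1}$ and the leaf of $i_j$. Finally add a gate, the \emph{root} of $S$, both of whose inputs are $g_t$.

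The vertices $y,x,p,q$ are thin and all others are thick. So the links are the only edges with two thin ends. There are three kinds of narrow edges:
\begin{itemize}
\item the edge $e_3$ of each leaf, with multiplicity $c$;
\item the middle edge of the first switch of each root, with multiplicity $1$;
\item the middle edge of the second switch of each root, with multiplicity $k-1$.
\end{itemize}
All other switch edges are wide and have multiplicity $k$. Let $G$ be the expansion of $H$. The number $h$ of edges of $H$ does not depend on $k$ or $c$.

\begin{lemma}\label{lem:complete}
If there are hitting sets $T_1,\dots,T_k$ with each element in at most $c$ of them, then $G$ has $k$ disjoint popular matchings.
\end{lemma}
\begin{proof}
In round $r$, put the leaves of $T_r$ in state $1$ and the other leaves in state $0$. Going through the non-root gates in order, choose a nonzero state whenever an input permits one. Since $T_r$ is a hitting set, the input of every root has a nonzero state. Put all roots in state $2$ if $r=1$, and in state $1$ otherwise. The resulting $k$ matchings have witnesses, cover all thick vertices, and respect the multiplicities. Apply Proposition~\ref{prop:lift}.
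\end{proof}

\begin{lemma}\label{lem:sound}
Let $M$ be the projection of a matching $N$ of $G$ with $u(N)<2$. Suppose that $M$ contains no link, and that no root has both middle edges in $M$. Then the set $T$ of elements whose leaf has $e_3\in M$ is a hitting set.
\end{lemma}
\begin{proof}
We use the first statement of Proposition~\ref{prop:project} repeatedly. If a switch has $e_4\in M$, then $e_2\in M$, since otherwise $a_1$ is unmatched and $e_2$ blocks. Likewise $e_6\in M$, so the switch is off. A leaf with $e_3\notin M$ has $e_4\in M$, since otherwise $b_2$ is unmatched and $e_4$ blocks. So the ends of every leaf outside $T$ are unmatched.

If a gate is fed by two unmatched vertices, then $q$ and $p$ prefer $M$ to their links. Both middle edges of the gate are then in $M$, so its own ends are unmatched. By induction, if $T$ misses $S$, then the root of $S$ has both middle edges in $M$.
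\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Witnesses show that the problem is in NP. Deciding whether there are two disjoint hitting sets is the NP-complete problem \textsc{Set Splitting}~\cite{GJ79}. Adding the same $k-2$ new elements to every set reduces it to the question for $k$ disjoint hitting sets. Build $G$ with $c=1$. By Lemma~\ref{lem:complete}, it remains to derive $k$ disjoint hitting sets from $k$ disjoint popular matchings.

Put every leaf in state $1$, and put all gates in state $1$ or all gates in state $2$. By~\eqref{eq:table}, each link has positive slack in one of these two cases. Proposition~\ref{prop:lift} and Lemma~\ref{lem:tight} show that no popular matching of $G$ contains a link.

Putting every gadget in state $0$ lifts to a matching with witness zero, that is, a stable matching. It covers all copies of the inner vertices of all switches. By Lemma~\ref{lem:tight} and Proposition~\ref{prop:project}, the projection of any popular matching covers all inner vertices. So each switch is either on or off. The two switches of a root cannot both be on, so the projection contains at least one middle edge of each root.

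Only $k$ edges lie over the two middle edges of a root. Hence each of $k$ disjoint popular matchings uses exactly one of them. Lemma~\ref{lem:sound} gives $k$ hitting sets, and these are disjoint because $c=1$.
\end{proof}

For part (b) we use the following special case of a theorem of Guruswami and Lee.

\begin{theorem}\emph{\cite{GL18}}\label{thm:GL}
For every fixed $K\ge2$, it is NP-hard to distinguish set systems whose ground set can be partitioned into $K$ hitting sets from those in which every hitting set contains at least half of the elements.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Take an integer $K\ge3\rho$, and build $G$ with $c=h$ and $k=Kh$. In the first case of Theorem~\ref{thm:GL}, repeat each of the $K$ hitting sets $h$ times and apply Lemma~\ref{lem:complete}. In the second case, consider disjoint matchings of unpopularity factor less than $2$. At most $h$ of their projections contain a link or the first middle edge of a root. By Lemma~\ref{lem:sound}, the others give hitting sets, with each element in at most $h$ of them. So there are at most $2h$ others. The total is at most $3h\le k/\rho$.
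\end{proof}

\subsection{One Unmatched Man and One Unmatched Woman}

For part (c) we reduce from \textsc{3-Sat}~\cite{GJ79}. Let $X$ be the set of literals and $\mathcal{S}$ the set of clauses. We change the instance $H$ above in two ways. All new edges other than links are wide and have multiplicity $k$.

First, add a thin man $y^*$ and a thin woman $x^*$, who rank their edges arbitrarily. For each variable $z$, add a cycle of length six. All its men prefer one of its perfect matchings, called \emph{true}, and all its women prefer the other, called \emph{false}. A man $y_z$ and the opposite woman $x_z$ are thin, and the other four vertices are thick. Add links $(y^*,x_z)$ and $(y_z,x^*)$, ranked last by $x_z$ and $y_z$. Replace the leaf of $z$ by a gate fed by $y_z$ and $x^*$. Replace the leaf of $\neg z$ by a gate fed by $y^*$ and $x_z$. The vertices $y_z$ and $x_z$ rank their links to these gates between their two cycle edges.

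Second, add to every gate a \emph{closing path} $y,b',a',x$ with new thick vertices $a',b'$. The ends $y$ and $x$ rank it last, $b'$ prefers $a'$ to $y$, and $a'$ prefers $x$ to $b'$. Extend state $0$ by the edges $(y,b')$ and $(a',x)$, with labels $0$. The edge $(a',b')$ then has weight $0$. Extend states $1$ and $2$ by the edge $(a',b')$, with labels $-\half$. The edges $(y,b')$ and $(a',x)$ then have weights $-1$ and $0$. So all edges of a gate still have slack zero, and~\eqref{eq:table} is unchanged.

Let $G$ be the expansion of the new instance $H$, and again let $h=|E(H)|$.

\begin{lemma}\label{lem:yes}
The stable matchings of $G$ leave exactly $y^*$ and $x^*$ unmatched. If the formula is satisfiable, then $G$ has $k$ disjoint popular matchings.
\end{lemma}
\begin{proof}
Leave $y^*$ and $x^*$ unmatched, set each cycle to true or false, and give all these vertices label $0$. The cycle edges and the links $(y^*,x_z)$ and $(y_z,x^*)$ have weight $0$. On the links to gates, $y^*$ has value $1$ and $x^*$ has value $0$. Both $y_z$ and $x_z$ have value $0$ there if $z$ is true, and value $1$ if $z$ is false.

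By~\eqref{eq:table}, putting all gates in state $0$ makes the zero function a witness. This lifts to a stable matching that leaves only $y^*$ and $x^*$ unmatched. The first claim follows from Lemma~\ref{lem:tight}.

Now set the cycles according to a satisfying assignment. By~\eqref{eq:table}, the gate of $z$ may take state $1$ if $z$ is true, and the gate of $\neg z$ may take state $2$ if $z$ is false. Do this in every round, and keep the gates of false literals in state $0$. The true literals form a hitting set, so we can finish as in Lemma~\ref{lem:complete}.
\end{proof}

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, then $G$ has at most $h$ disjoint popular matchings.
\end{lemma}
\begin{proof}
Otherwise some popular matching has a projection $M$ that contains no link and no first middle edge of a root. Then $y^*$ and $x^*$ are unmatched. By Lemmas~\ref{lem:tight} and~\ref{lem:yes} and Proposition~\ref{prop:project}, all other vertices are matched. Let $\ell$ be the witness given by Proposition~\ref{prop:project}. It is constant on any alternating cycle of wide edges of weight $0$, since the labels cannot decrease as we go around the cycle in one direction.

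Each variable cycle is true or false in $M$, so its labels are equal. The link $(y^*,x_z)$ gives $\ell(x_z)\ge0$, and the link $(y_z,x^*)$ gives $\ell(y_z)\le0$. So these labels are all $0$.

Call a gate \emph{forced} if both vertices that feed it have label $0$ and prefer their links to this gate to $M$. The gate of every false literal is forced. Consider any forced gate. If $q$ preferred her link to $M$, then~\eqref{eq:label} would give $\ell(q)\ge1$, which is impossible. So $q$ is matched by her middle edge, and $\ell(q)\ge0$. Symmetrically, $p$ is matched by his middle edge, and $\ell(p)\le0$. In particular, no root is forced.

All vertices of a forced gate are matched, so both its switches are off and its ends are matched on the closing path. Each switch forms, with the closing path, an alternating cycle of wide edges of weight $0$. Thus the labels in the gate are equal, and hence zero. Its ends prefer their links to the closing path. It follows that a gate with two forced inputs is forced. Some clause has only false literals, and by induction its root is forced. This is a contradiction.
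\end{proof}

The instance $G$ has $k\le n\le6kh$ vertices. Choose $k=(6h)^{\lceil1/\varepsilon\rceil}$, so that $G$ has polynomial size. Then $n^{\varepsilon}\ge6h$ and $n^{1-\varepsilon}\le k$. Lemmas~\ref{lem:yes} and~\ref{lem:no} now give part (c), and Theorem~\ref{thm:hard} is proved.

\section{Conclusion}

Disjoint stable matchings can be rearranged into a chain. We showed that disjoint dominant matchings, and disjoint popular maximum matchings, can be rearranged into a periodic timetable, and that finding one is a shortest-path problem. This solves \textsc{Disjoint Popular Matchings} whenever the stable matchings are maximum. Without that hypothesis the problem is hard to approximate. Unless $\mathrm{P}=\mathrm{NP}$, the least unpopularity factor at which the optimal number of rounds can always be reached in polynomial time is exactly $2$.

We do not know whether complete lists admit an exactly linear-time algorithm. Packing Pareto optimal matchings, and packing popular matchings in many-to-many markets, are natural next questions.

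\appendix
\section{Examples}\label{app:examples}

\paragraph*{One stable matching and $d$ disjoint popular matchings:}
Take men $a_1,\dots,a_d$ and women $b_1,\dots,b_d$ with complete lists, where everybody prefers smaller indices. The only stable matching pairs each $a_i$ with $b_i$. For $0\le t<d$, let $M_t$ pair $a_i$ with $b_{i+t}$ if $i+t\le d$, and with $b_{i+t-d}$ otherwise. Label the pairs of the first kind $-\half$ and those of the second kind $\half$. Within each kind the matching preserves the order of the indices, so no edge there blocks. A man of label $\half$ and a woman of label $-\half$ both prefer their partners to each other. The remaining edges have $\ell(b)-\ell(a)=1$. So the labels form a witness, and $M_0,\dots,M_{d-1}$ partition the edges into popular matchings.

\paragraph*{The denominator in Theorem~\ref{thm:minmax} is needed:}
Take men $a,a_1,a_2,a_3$ and women $b,b_1,b_2,b_3$ with the lists
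\[
a:\ b_1\succ b_2\succ b_3,\qquad b:\ a_3\succ a_2\succ a_1,\qquad a_i:\ b\succ b_i,\qquad b_i:\ a_i\succ a .
\]
The perfect matchings are $M_i=\{(a,b_i),(a_i,b)\}\cup\{(a_j,b_j):j\ne i\}$ for $i=1,2,3$. Each $M_i$ has a witness: label $a_j$ and $b_j$ with $-\half$ for $j>i$, and all other vertices with $\half$. Since $M_3$ is stable, every popular matching is perfect. Any two of the three matchings share an edge, but no single edge meets all three. The formula is attained by $C=\{(a_j,b_j):1\le j\le3\}$, which has $r(C)=2$.

\end{document}
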